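# Joint Fitting of Unbalanced Mediation Pathways: A Computational Gain and Its Limit under Planted Clique Conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediation pathway is unbalanced when one of its two links is much weaker than the other. Joint methods try to recover such pathways by letting the mediator model inform the fit of the outcome model. We determine how much this can help in a Gaussian linear model with $n$ observations, an unknown well-conditioned covariance, and coefficient vectors of bounded norm. There are at most $k=n^a$ nonzero outcome coefficients, $0<a<1$, among polynomially many mediators $p\ge\max(n,k^3)$, and nonzero mediation effects have size at least $n^{-b}$. We study the worst-case expected number of misclassified mediators for $b>\min(1/2,1-a)$, where uniformly consistent selection is impossible. With unlimited computation, joint fitting gains at most a logarithmic factor over separate fitting. In polynomial time, under the planted clique conjecture, the gain can be a power of $n$, and a semidefinite program achieves it. We find the optimal exponents for all such $a$ and $b$, using the bipartite planted clique conjecture for the lower bound on efficient joint methods. Under both conjectures, the largest gain is $n^{1/7+o(1)}$.

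## 1 Introduction

Mediation analysis asks which intermediate variables transmit the effect of a treatment to an outcome (MacKinnon, 2012). In a linear model, the effect carried by the $j$th mediator is a product $\alpha_j\beta_j$ of an exposure-to-mediator coefficient and a mediator-to-outcome coefficient. The pathway is active if this product is nonzero.

A common strategy fits the two sets of coefficients separately and keeps the mediators that pass both fits. This can miss a pathway whose product is sizeable but which has one small factor. Jiang, Sankaran and He (2025) call such pathways *unbalanced*. They propose a joint adaptive penalty (JAP), in which initial estimates from both models determine the weights of a convex refit. They argue that this shares information between the models at low computational cost, and they support the argument by simulation.

Their selection consistency theorem concerns fixed dimension and fixed coefficients, where separate adaptive LASSO fits are consistent too. It therefore does not measure the benefit of joint fitting. They leave high-dimensional mediators for future work.

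This work measures that benefit in high dimensions. Let $k$ bound the number of nonzero $\beta_j$, let $\theta$ bound the nonzero mediation effects from below, and put $r=k\log p/n$. Under the conditions of Section 2, the best worst-case number of errors has the same polynomial order as

$$
\rho_q=\min\left\{k,\ \frac{\sqrt r}{\theta},\ \frac{\log p}{n\theta^2}+\left(\frac r\theta\right)^{q}\right\}\tag{1}
$$

whenever this quantity grows polynomially. The power $q$ depends on the class of methods.

| | Unlimited computation | Polynomial time |
|---|---|---|
| Joint methods | $q=1$ | $q=4/3$ |
| Separate methods | $q=1$ | $q=2$ |

All upper bounds, and the lower bounds in the first column, are unconditional. The lower bound with $q=2$ assumes the planted clique conjecture. The one with $q=4/3$ assumes its bipartite version.

Thus joint fitting can reduce the number of errors by a power of $n$, but only through a computational gain. Moreover, the gain requires pooling *across* pathways. The lower bound with $q=2$ still holds if the decision on mediator $j$ combines the estimate of $\alpha_j$ with the outcome data in any efficient way.

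Section 2 specifies the model and the classes of methods. Section 3 constructs the selectors, and Section 4 gives the upper and lower bounds. Section 5 compares them with earlier work, and Section 6 discusses their scope. Proofs are in the appendix.

We write $[p]=\{1,\dots,p\}$ and let $1_J$ be the indicator vector of a set $J$. For a matrix, $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\max}$ are the operator norm, the Frobenius norm and the largest absolute entry. A single subscript on a matrix selects columns. Positive constants $c,C$ may change between lines, and $\lesssim$ and $\asymp$ hide such constants. All inequalities are for sufficiently large $n$. "With high probability" means with probability tending to one.

## 2 Model and Setup

We observe a nonrandom treatment vector $T\in\mathbb R^n$ with $\|T\|_2^2=n$, together with

$$
M=T\alpha^\top+E\in\mathbb R^{n\times p},\qquad Y=T\eta+M\beta+\epsilon\in\mathbb R^n.\tag{2}
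$$

The rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\epsilon\sim\mathcal N(0,\sigma^2\mathrm I)$ is independent of $E$. The target is $\mathcal A=\{j:\alpha_j\beta_j\ne0\}$.

**Condition 1 (Parameters).** The eigenvalues of $\Sigma$ lie in $[1/4,4]$, $0<\sigma\le1$, and $\eta\in\mathbb R$. Also $\|\alpha\|_2\le1$, $\|\beta\|_2\le1$, $\|\beta\|_0\le k$, and $|\alpha_j\beta_j|\ge\theta$ for all $j\in\mathcal A$.

**Condition 2 (Growth).** For fixed $0<a<1$ and $b>0$, we have $k=\lfloor n^a\rfloor$, $\theta=n^{-b}$, and $\max(n,k^3)\le p\le n^{O(1)}$.

Only the products are bounded below, so pathways may be very unbalanced. Neither support is assumed to contain the other. A selector knows $k$ and $\theta$, but none of $\alpha,\beta,\eta,\Sigma,\sigma$. Its risk is

$$
R(\hat{\mathcal A})=\sup\mathbb E\,|\hat{\mathcal A}\,\triangle\,\mathcal A|,
$$

where the supremum is over $T$ and all parameters satisfying Condition 1.

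Put $\nu=n-1$, and let the columns of $U\in\mathbb R^{n\times\nu}$ be an orthonormal basis of $T^\perp$. Define

$$
\hat\alpha=M^\top T/n,\qquad X=U^\top M,\qquad y=U^\top Y.
$$

Then $\hat\alpha\sim\mathcal N(\alpha,\Sigma/n)$, the rows of $X$ are independent $\mathcal N(0,\Sigma)$, and $y=X\beta+U^\top\epsilon$. The three objects $\hat\alpha$, $X$ and $U^\top\epsilon$ are independent. Given $T$, the data are equivalent to $(\hat\alpha,X,Y)$.

We distinguish three nested classes of possibly randomized selectors.

- A **joint** selector is any function of the data.
- A **pathwise** selector has the form $\hat S_\alpha\cap\{j:\psi_j(\hat\alpha_j,X,Y)=1\}$, where $\hat S_\alpha$ is any function of $(T,M)$.
- A **separate** selector is a pathwise selector in which each $\psi_j$ ignores $\hat\alpha_j$.

A selector is *efficient* if its defining functions can be evaluated in randomized polynomial time. As is customary, we treat real arithmetic and Gaussian sampling as exact; see Ma and Wu (2015) for discretization.

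**Remark 1.** A penalized least squares fit of the outcome model with $\eta$ unpenalized reduces to a regression of $y$ on $X$. Intersecting its support with that of a mediator fit gives a separate selector, provided the penalty does not use $\hat\alpha$. Thresholding products or Sobel statistics formed from such a fit and $\hat\alpha_j$ gives a pathwise selector.

## 3 Joint Adaptive Debiasing

### 3.1 The Obstacle Posed by Unbalanced Pathways

We first explain informally where the powers in (1) come from. Consider $d$ pathways with $\alpha_j=d^{-1/2}$ and $\beta_j=\theta\sqrt d$. Their outcome coefficients have Euclidean norm $\theta d$. They can be lost if the bias on these coordinates has that norm.

The debiased LASSO bounds each coordinate of the bias by order $r$, which gives norm $rd^{1/2}$. An exhaustive computation reduces this to $r$. A semidefinite program reaches $rd^{1/4}$ if it is told which $d$ coordinates matter, and $\hat\alpha$ supplies that information. Equating the three norms with $\theta d$ gives $d=(r/\theta)^q$ with $q=2$, $1$ and $4/3$.

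### 3.2 Procedure

Let $\lambda=\sqrt{\log p/n}$, so that $r=k\lambda^2$, and let $\hat\Sigma=X^\top X/\nu$. Fix a sufficiently large constant $L$, and then a sufficiently large constant $L'$.

**Step 1: Initialization.** Compute

$$
\hat S_\alpha=\{j:|\hat\alpha_j|>2L\lambda\},\qquad w_j=|\hat\alpha_j|\,1\{j\in\hat S_\alpha\},\qquad W=\operatorname{diag}(w),
$$

and a LASSO estimate $\tilde\beta$ minimizing $\|y-Xv\|_2^2/(2\nu)+L\lambda\|v\|_1$.

**Step 2: Bias Correction.** Find $\Omega\in\mathbb R^{p\times p}$ with $\|\Omega\|_{\max}\le5$ and $\max_j(\Omega\hat\Sigma\Omega^\top)_{jj}\le8$, such that $G=\Omega\hat\Sigma-\mathrm I$ satisfies the constraint for the chosen $q$:

- $(\mathrm C_2)$: $\|G\|_{\max}\le L\lambda$.
- $(\mathrm C_{4/3})$: $G^\top WG\preceq L\lambda\mathrm I+Q$ for some symmetric $Q$ with $\|Q\|_{\max}\le L\lambda^2$.
- $(\mathrm C_1)$: $u^\top Gv\le L\sqrt r$ for all $k$-sparse unit vectors $u,v$.

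Set $\hat\beta=\tilde\beta+\Omega X^\top(y-X\tilde\beta)/\nu$. If no such $\Omega$ is found, return the empty set.

**Step 3: Selection.** For $q=4/3$, return $\{j:w_j|\hat\beta_j|>\theta/3\}$. Otherwise return $\hat S_\alpha\cap\{j:|\hat\beta_j|>t\}$, where $t=L\lambda+L'r$ for $q=2$ and $t=L\lambda+\sqrt{r\theta}$ for $q=1$.

The selectors with $q=1$ and $q=2$ are separate. Constraint $(\mathrm C_2)$ is due to Javanmard and Montanari (2014). The joint selector, $q=4/3$, adopts the strategy of initialization and convex refitting from Jiang et al. (2025), but places the weights in the bias correction.

### 3.3 Implementation

Constraint $(\mathrm C_2)$ is linear. By a Schur complement, the matrix inequality in $(\mathrm C_{4/3})$ is equivalent to

$$
\begin{pmatrix}L\lambda\mathrm I+Q&G^\top W^{1/2}\\ W^{1/2}G&\mathrm I\end{pmatrix}\succeq0,
$$

and this matrix is affine in $(\Omega,Q)$. Appendix A shows that, with probability $1-O(p^{-2})$, $\Omega=\Sigma^{-1}$ satisfies the constraints with slack. Each of these two bounded convex feasible sets then contains a ball of radius $n^{-O(1)}$, so the ellipsoid method finds a feasible point in polynomial time. We make no efficiency claim for $(\mathrm C_1)$.

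## 4 Asymptotic Theory

Conditions 1 and 2 are assumed throughout this section.

### 4.1 Upper Bounds

**Proposition 1.** *With probability $1-O(p^{-2})$, Step 2 is feasible, $\|\hat\alpha-\alpha\|_\infty\le L\lambda$, and $\|\tilde\beta-\beta\|_2^2\lesssim r$. On the same event, $\hat\beta=\beta+\xi-\Delta$, where $\|\xi\|_\infty\le L\lambda$ and*

$$
\|\Delta\|_\infty\lesssim r,\qquad \sum_jw_j\Delta_j^2\lesssim\lambda^2+r^2,\qquad \max_{|J|\le k}\|\Delta_J\|_2\lesssim r
$$

*for $q=2$, $4/3$ and $1$, respectively.*

Choosing among the procedure, the thresholded LASSO and the empty set, according to $(n,p,k,\theta)$, gives the following bounds.

**Theorem 1.** *There is a separate selector with $R\lesssim\rho_1$, an efficient joint selector with $R\lesssim\rho_{4/3}$, and an efficient separate selector with $R\lesssim\rho_2$.*

If $b<\min(1/2,1-a)$, then $\rho_2\to0$. An efficient separate selector is then uniformly selection consistent. We turn to the other side of this boundary.

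### 4.2 Statistical Limit

**Theorem 2.** *Let $b>\min(1/2,1-a)$. Every selector satisfies $\sup\Pr(\hat{\mathcal A}\ne\mathcal A)\ge1/4$ and*

$$
R(\hat{\mathcal A})\gtrsim\min\left\{k,\ \frac1{n\theta^2}+\frac r\theta\right\}.
$$

The right side is at least $\rho_1/\log p$. Hence, with unlimited computation, the best separate selector is within a factor $O(\log p)$ of the best joint selector.

### 4.3 Computational Limits

In the next two conjectures, $c>0$ is any constant, the graph sizes lie between two fixed positive powers of $n$, and planted sets are uniformly random. A test *succeeds* if both of its error probabilities tend to zero.

**Condition 3 (Planted clique).** If $K\le N^{1/2-c}$, no efficient test succeeds in distinguishing the random graph $\mathcal G(N,1/2)$ from the same graph with a planted $K$-clique.

**Condition 4 (Bipartite planted clique).** If $K\le N^{1/2-c}$ and $K'\le (N')^{1/2-c}$, no efficient test succeeds in distinguishing a uniformly random $N\times N'$ bipartite graph from the same graph with a planted complete $K\times K'$ subgraph.

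Condition 3 is the standard assumption (Berthet and Rigollet, 2013). Condition 4 is part of Conjecture 2.3 of Brennan and Bresler (2020). Define

$$
x=a+b-1,\qquad \ell=b-\frac{1-a}2,\qquad \kappa_q=\min\{a,\ \ell,\ \max(2b-1,\,qx)\},
$$

so that $\rho_q=n^{\kappa_q+o(1)}$.

**Theorem 3.** *Let $b>\min(1/2,1-a)$.*

*(i) Under Condition 3, no efficient pathwise selector has $R=O(n^{\kappa})$ with $\kappa<\kappa_2$.*

*(ii) Under Condition 4, no efficient joint selector has $R=O(n^{\kappa})$ with $\kappa<\kappa_{4/3}$.*

Together with Theorem 1, this identifies $\kappa_2-\kappa_{4/3}$ as the exponent of the gain from efficient joint fitting. That the gain is at least this large requires only Condition 3.

**Proposition 2.** *Let $b>\min(1/2,1-a)$. Then $\kappa_2>\kappa_{4/3}$ if and only if $\max(2b-1,4x/3)<\min(a,\ell,2x)$. The maximum of $\kappa_2-\kappa_{4/3}$ is $1/7$, attained at $(a,b)=(4/7,9/14)$.*

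For every $a>1/2$, the gain is positive when $b$ is slightly larger than $1-a$. Two examples follow.

| $(k,\theta)$ | Unlimited computation | Efficient joint | Efficient separate or pathwise |
|---|---|---|---|
| $(n^{4/7},n^{-9/14})$ | $n^{2/7}$ | $n^{2/7}$ | $n^{3/7}$ |
| $(n^{3/5},n^{-3/5})$ | $n^{1/5}$ | $n^{4/15}$ | $n^{2/5}$ |

In the first example, joint fitting closes the whole polynomial gap between efficient and unrestricted selection. Imbalance is what makes this example hard. A balanced active pathway has both links at least of order $n^{-9/28}$, far above both thresholds of the selector with $q=2$. The pathways used in the proof of Theorem 3(i) have links near $n^{-3/14}$ and $n^{-3/7}$.

### 4.4 The Joint Adaptive Penalty

JAP selects a subset of the support of a minimizer of

$$
\|y-Xv\|_2^2+\lambda_\beta\sum_j\frac{|v_j|}{|\hat\alpha^0_j\hat\beta^0_j|^{\gamma}+|\hat\beta_j^0|^{2\gamma'}},\qquad \gamma>2\gamma'>0.\tag{3}
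$$

This minimization couples all the weights, so Theorem 3(i) does not apply to it. Also, its least squares initialization is unavailable when $p\ge n$. We consider the extension that initializes with the LASSO and keeps the truncation from below:

$$
|\hat\alpha_j^0|=\max(|\hat\alpha_j|,l_\alpha),\qquad|\hat\beta_j^0|=\max(|\tilde\beta_j|,l_\beta),\qquad l_\alpha,l_\beta\in(0,1].
$$

**Proposition 3.** *Let $b>\min(1/2,1-a)$ and $p\ge n^{10}$. For all nonrandom choices of $\lambda_\beta>0,\gamma,\gamma',l_\alpha,l_\beta$, which may depend on $n$, this extension has $R\gtrsim n^{\min(a,\ell)}\ge n^{\kappa_2}$.*

This bound uses no conjecture. Other initializations are not covered.

## 5 Related Methods

One line of work on mediator selection fits the two models separately and then tests each pathway (Zhang et al., 2016; Gao et al., 2019). Another couples the models through the penalty (Zhao and Luo, 2022) or through adaptive weights (Jones et al., 2021; Jiang et al., 2025). For the overall effect $\alpha^\top\beta$, Lin et al. (2023) let $\hat\alpha$ determine a debiasing direction. Lahiry et al. (2026) give inference for overall and individual effects when $p\asymp n$ and the mediator error covariance is known. We are not aware of an earlier computational separation between joint and separate mediation analysis.

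In sparse regression, the correction in Step 2 originates with Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Mitra and Zhang (2016) debias groups of coefficients. The standard LASSO and coordinatewise debiasing bounds lead to $\rho_2$, which Theorem 1 improves. The certificate in $(\mathrm C_{4/3})$ is of the type dual to the sparse principal component relaxation of d'Aspremont et al. (2007). Juditsky and Nemirovski (2018) also design linear estimators through semidefinite bounds. Our loss is the Hamming loss studied by Butucea et al. (2018).

The lower bound $k\log p/n$ for one coefficient goes back to Ren et al. (2015) and Cai and Guo (2017). Theorem 2 adapts their mixture idea.

The closest computational result is that of Xie and Huang (2026). They give low-degree bounds and a reduction from sparse canonical correlation analysis for testing one linear functional under unknown covariance. Our hard instances likewise hide a cross-covariance. We count errors over many coordinates, start from graph problems, and distinguish algorithms by their access to $\hat\alpha$.

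Our reductions use Gaussianization and cloning (Ma and Wu, 2015; Brennan et al., 2018), and blockwise rotations with added Gaussian noise (Brennan and Bresler, 2020). The step particular to Theorem 3(i) turns an accurate pathwise selector into a filter that discards most vertices while keeping a constant fraction of the clique.

## 6 Discussion

Under the stated conjectures, we have determined the polynomial order of the improvement that joint fitting can bring to pathway selection in model (2). Three limitations suggest further questions.

First, the results concern worst-case exponents with Gaussian errors and $p\ge\max(n,k^3)$. They are compatible with the finite-sample improvements that Jiang et al. (2025) report for $p<n$.

Second, our selectors use $k$ and $\theta$, and the semidefinite program is large. We have not studied it numerically. An adaptive and faster version would be useful.

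Third, Theorem 3(ii) assumes the bipartite conjecture. We do not know whether Condition 3 suffices for it.

# Appendix

Sections A and B prove the upper bounds. Sections C and D prove the lower bounds. Sections E and F prove Propositions 2 and 3.

## A Proof of Proposition 1

Each event below has probability $1-O(p^{-2})$ when $L$ is large.

**Initial estimates.** A Gaussian union bound gives $\|\hat\alpha-\alpha\|_\infty\le L\lambda$. Consequently,

$$
\tfrac12w_j\le|\alpha_j|\le\tfrac32w_j\quad(j\in\hat S_\alpha),\qquad\|w\|_2\le2,\qquad\|w\|_1\le\frac{\|w\|_2^2}{2L\lambda}\le\frac2\lambda.\tag{4}
$$

Theorem 1 of Raskutti et al. (2010) gives, with probability $1-Ce^{-cn}$,

$$
\|Xv\|_2/\sqrt\nu\ge\|v\|_2/8-C\lambda\|v\|_1\quad\text{for all }v.
$$

Since $r\to0$, the restricted eigenvalue of $X$ at sparsity $k$ is bounded below. A union bound also gives $2\|X^\top U^\top\epsilon\|_\infty/\nu\le L\lambda$. Under these two conditions, Theorem 7.13 of Wainwright (2019) shows that $h=\tilde\beta-\beta$ satisfies

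$$
\|h\|_2\lesssim\sqrt k\lambda=\sqrt r,\qquad\|h\|_1\lesssim k\lambda.\tag{5}
$$

**Feasibility.** Take $\Omega=\Sigma^{-1}$. The constants in this step do not depend on $L$. We have $\|\Omega\|_{\max}\le4$. Chi-squared concentration gives $(\Omega\hat\Sigma\Omega)_{jj}\le5$ and $\hat\Sigma_{jj}\le5$ for all $j$.

For fixed unit vectors $u,v$, the quantity $u^\top Gv$ is a centered average of products of Gaussians with bounded variances. Bernstein's inequality gives $\Pr(|u^\top Gv|>t)\le2e^{-cnt^2}$ for $t\le1$. A union bound over coordinate vectors proves $(\mathrm C_2)$. A union bound over $1/4$-nets on all supports of size $k$, involving at most $(9p)^{2k}$ pairs, proves $(\mathrm C_1)$.

For $(\mathrm C_{4/3})$, condition on $\hat\alpha$ satisfying (4). Define

$$
\Gamma=\Sigma^{-1/2}W\Sigma^{-1/2},\qquad Z=X\Sigma^{-1/2},\qquad D=Z^\top Z/\nu-\mathrm I.
$$

Then $\|\Gamma\|_{\rm F}\le8$, $\operatorname{tr}\Gamma\le8/\lambda$, and $G^\top WG=\Sigma^{1/2}D\Gamma D\Sigma^{1/2}$.

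For a fixed unit vector $v$, the vector $Zv$ is independent of $Z(\mathrm I-vv^\top)$. Hence

$$
Dv\overset{d}{=}\frac{\sqrt\chi}\nu\zeta+tv,\qquad t=\frac\chi\nu-1-\frac{\sqrt\chi}\nu v^\top\zeta,
$$

where $\chi\sim\chi^2_\nu$ and $\zeta\sim\mathcal N(0,\mathrm I_p)$ are independent. Gaussian and weighted chi-squared tail bounds give, with probability $1-O(p^{-4})$,

$$
|\chi/\nu-1|+|t|\lesssim\lambda,\qquad|v^\top\Gamma\zeta|\lesssim\sqrt{\log p},\qquad|\zeta^\top\Gamma\zeta-\operatorname{tr}\Gamma|\lesssim\log p.
$$

In this representation,

$$
v^\top D\Gamma Dv=\frac\chi{\nu^2}\zeta^\top\Gamma\zeta+\frac{2t\sqrt\chi}\nu v^\top\Gamma\zeta+t^2v^\top\Gamma v=\frac{\operatorname{tr}\Gamma}\nu+O(\lambda^2).
$$

Apply this to the normalizations of the nonzero vectors $\Sigma^{1/2}(e_i\pm e_j)$, where $e_i$ are the coordinate vectors. By polarization, $Q=G^\top WG-(\operatorname{tr}\Gamma/\nu)\Sigma$ has $\|Q\|_{\max}\lesssim\lambda^2$. Also $(\operatorname{tr}\Gamma/\nu)\|\Sigma\|\le32/(\lambda\nu)\le\lambda$. All three constraints therefore hold even with $L/2$ in place of $L$.

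**Decomposition.** For the matrix chosen in Step 2, put $\xi=\Omega X^\top U^\top\epsilon/\nu$ and $\Delta=Gh$. Then $\hat\beta=\beta+\xi-\Delta$. The matrix $\Omega$ depends only on $(\hat\alpha,X)$. Given these, each $\xi_j$ is centered Gaussian with variance at most $8/\nu$, so $\|\xi\|_\infty\le L\lambda$.

We bound $\Delta$ using (5). Under $(\mathrm C_2)$, $\|\Delta\|_\infty\le L\lambda\|h\|_1\lesssim r$. Under $(\mathrm C_{4/3})$,

$$
\sum_jw_j\Delta_j^2\le L\lambda\|h\|_2^2+L\lambda^2\|h\|_1^2\lesssim\lambda r+r^2\lesssim\lambda^2+r^2.
$$

Under $(\mathrm C_1)$, split $h$ into blocks of $k$ coordinates in decreasing order of magnitude. Their Euclidean norms sum to at most $\|h\|_2+\|h\|_1/\sqrt k\lesssim\sqrt r$. Applying the constraint to each block gives $\|\Delta_J\|_2\lesssim r$ for $|J|\le k$. ∎

## B Proof of Theorem 1

The empty set has risk at most $k$. For the other selectors, failure of the event in Proposition 1 contributes $O(1/p)\lesssim\lambda^2/\theta^2$, so we work on that event.

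An active $j\notin\hat S_\alpha$ has $|\alpha_j|\le3L\lambda$, and hence $|\beta_j|\ge\theta/(3L\lambda)$. There are $O(\lambda^2/\theta^2)$ such indices. It remains to count errors in $\hat S_\alpha$. By (4), an index in this set is active exactly when $\beta_j\ne0$.

**Separate selectors.** Suppose an estimate $\bar\beta$ is thresholded at $t$. If $j\in\hat S_\alpha$ is misclassified and $|\bar\beta_j-\beta_j|\le t$, then $j$ is active and $|\beta_j|\le2t$. This forces $|\alpha_j|\ge\theta/(2t)$. The total number of errors is thus at most

$$
C\lambda^2/\theta^2+4t^2/\theta^2+\#\{j:|\bar\beta_j-\beta_j|>t\}.\tag{6}
$$

For $\bar\beta=\tilde\beta$ and $t^2=\theta\sqrt r$, the count in (6) is $O(r/t^2)$, and (6) is $O(\lambda^2/\theta^2+\sqrt r/\theta)$. If $\sqrt r/\theta\le k$, then $\lambda/\theta\le\sqrt k$ and $\lambda^2/\theta^2\le\sqrt r/\theta$. So an efficient separate selector attains $\min(k,\sqrt r/\theta)$ up to a constant.

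For $q=2$, the count in (6) vanishes, leaving $O((\lambda^2+r^2)/\theta^2)$.

For $q=1$, the count is at most $d=\#\{j:|\Delta_j|>\sqrt{r\theta}\}$. Proposition 1 gives $\min(d,k)\le Cr/\theta$. If $Cr/\theta<k$, then (6) is $O(\lambda^2/\theta^2+r/\theta)$. Otherwise the empty set attains that bound.

**Joint selector.** By (4), $w_j|\beta_j|$ is either zero or at least $2\theta/3$. An error in $\hat S_\alpha$ therefore requires $w_j|\xi_j|\ge\theta/6$ or $w_j|\Delta_j|\ge\theta/6$. The first inequality holds for $O(\lambda^2/\theta^2)$ indices, since $\|w\|_2\le2$.

If the second holds for $d$ indices, Hölder's inequality gives

$$
d(\theta/6)^{4/3}\le\sum_j(w_j|\Delta_j|)^{4/3}\le\Big(\sum_jw_j\Delta_j^2\Big)^{2/3}\Big(\sum_jw_j^2\Big)^{1/3}\lesssim\max(\lambda,r)^{4/3}.
$$

If $r\ge\lambda$, then $d\lesssim(r/\theta)^{4/3}$. Otherwise, since $d$ is an integer, $d\le d^{3/2}\lesssim\lambda^2/\theta^2$. ∎

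## C Proof of Theorem 2

### C.1 A Preliminary Lemma

Let $\mathcal I,S\subset[p]$ be disjoint, with $|S|=s$, and let $u\in\mathbb R^{\mathcal I}$ and $g\in\mathbb R$. Take $E^0\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^n$ with independent standard Gaussian entries. Define

$$
E_j=E_j^0+1\{j\in S\}\,(E^0_{\mathcal I}u+gY).
$$

Write $P(u,g,S)$ for the law of $(E,Y)$, and $P_0$ for the case $S=\emptyset$.

**Lemma 1.** *Suppose $s(\|u\|_2^2+g^2)\le1/4$. For any $\alpha$, the pair $(T\alpha^\top+E,Y)$ follows (2) with*

$$
\sigma^2=\frac1{1+sg^2},\qquad\beta_S=\sigma^2g1_S,\qquad\beta_{\mathcal I}=-\sigma^2sgu,\qquad\eta=-\alpha^\top\beta,
$$

*and $\beta_j=0$ elsewhere. Moreover, $\sigma^2\in[1/2,1]$, $\|\beta\|_2\le1$, and the eigenvalues of $\Sigma$ lie in $[1/4,4]$.*

*Proof.* A row of $(E,Y)$ is $\mathrm I+\Pi$ applied to a standard Gaussian vector, where $\|\Pi\|^2=s(\|u\|_2^2+g^2)\le1/4$. Its covariance has eigenvalues in $[1/4,9/4]$, and so does the principal submatrix $\Sigma$.

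Given a row $e$ of $E$, the outcome has density at $z$ proportional to

$$
\exp\Big\{-\tfrac12z^2-\tfrac12\sum_{j\in S}(e_j-u^\top e_{\mathcal I}-gz)^2\Big\}.
$$

Completing the square gives $Y=E\beta+\epsilon$ with the stated $\beta$ and $\sigma^2$. This is (2) with $\eta=-\alpha^\top\beta$. Finally, $\|\beta\|_2^2\le sg^2(1+s\|u\|_2^2)\le1$. ∎

### C.2 Proof of the Theorem

**The term $r/\theta$.** Put $s=\lfloor k/2\rfloor$, $g=\lambda/8$ and $d=\lfloor\min\{s,sg^2/(2\theta)\}\rfloor$, and suppose $d\ge1$. Take $\mathcal I=[d]$, $\alpha=1_{\mathcal I}/\sqrt d$ and $u=g\alpha_{\mathcal I}$.

Under $P_0$ no pathway is active. Under $P(u,g,S)$, Lemma 1 gives $\mathcal A=\mathcal I$, with effects of size $\sigma^2sg^2/d\ge\theta$. Condition 1 holds in both cases. Let $P_1$ be the mixture over uniformly random $s$-subsets $S$ of $[p]\setminus\mathcal I$.

The pair $(E_{\mathcal I},Y)$ has the same law under $P_0$ and $P_1$. Put $z=E_{\mathcal I}u+gY$. Since $\mathbb E\|z\|_2^2=(\log p)/32$, we have $\|z\|_2^2\le(\log p)/4$ with probability at least $7/8$.

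Condition on such a pair, and let $S'$ be an independent copy of $S$. The conditional chi-squared divergence satisfies

$$
1+\chi^2=\mathbb E\,e^{\|z\|_2^2|S\cap S'|}\le\Big(1+\frac{s\,p^{1/4}}{p-d}\Big)^s\le\exp(p^{-1/12}).
$$

The first inequality follows by expanding the product over $S$ and using $\Pr(J\subset S')\le\{s/(p-d)\}^{|J|}$. The second uses $p\ge k^3$.

Thus $P_0$ and $P_1$ are within total variation distance $1/4$. For each $j\in\mathcal I$,

$$
P_0(j\in\hat{\mathcal A})+P_1(j\notin\hat{\mathcal A})\ge3/4.
$$

Summing over $j$ gives $R\ge3d/8$.

**The term $1/(n\theta^2)$.** Put $d'=\lfloor\min\{k,1/(n\theta^2)\}\rfloor$, and suppose $d'\ge1$. Take $\Sigma=\mathrm I$, $\sigma=1$, $\alpha=1_{[d']}/\sqrt{d'}$ and $\eta=-\alpha^\top\beta$. Draw $\beta$ uniformly from $\{0,n^{-1/2}\}^{d'}\times\{0\}^{p-d'}$. Condition 1 holds for every draw.

Changing one coordinate of $\beta$ gives Kullback–Leibler divergence $1/2$, and hence total variation at most $1/2$. Each $j\in[d']$ is therefore misclassified with average probability at least $1/4$. Thus $R\ge d'/4$.

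By the assumption on $b$, $\max(d,d')$ tends to infinity and has the order stated in the theorem. Either construction also gives $\sup\Pr(\hat{\mathcal A}\ne\mathcal A)\ge1/4$. ∎

## D Proof of Theorem 3

Sections D.1 and D.2 convert a graph into mediation data. Sections D.3 and D.4 turn an accurate selector into a successful test.

### D.1 Parameters and Gaussian Matrices

Let $q=2$ for part (i) and $q=4/3$ for part (ii). If $\kappa_q=\min(a,\ell,2b-1)$, Theorem 2 already proves the claim. We may therefore assume $\kappa_q=\min(a,\ell,qx)>0$.

Suppose the claim fails. Then the selector has $R=O(n^{\kappa-\delta})$ for some $0<\kappa<\kappa_q$ and $\delta>0$. Fix $0<\delta_0<\delta/8$, sufficiently small in terms of $a,b,\kappa$. Write $\langle z\rangle$ for the largest power of two not exceeding $z$, and set

$$
d=\langle n^\kappa\rangle,\qquad\omega=\langle n^{\delta_0}\rangle,\qquad K'=\langle k/4\rangle,\qquad K_1=\big\langle\min(d^{2-2/q},\,n^{1-a-3\delta_0})\big\rangle,\qquad B=d/K_1.
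$$

Also set

$$
(K,m)=\begin{cases}(K',\ K_1K'\omega^2)&\text{in part (i)},\\ (K_1,\ d\omega^2)&\text{in part (ii)},\end{cases}\qquad N=(K\omega)^2,\qquad N'=(K'\omega)^2.
$$

Then $K_1\ge n^c$, $d=o(k)$, $d$ divides $m$, $m=o(n)$, and $m+N'=o(p)$. In part (i), $N/m=K/K_1$ is an integer. In part (ii), $N\le m$.

For part (i), start from planted clique with $2N$ vertices and clique size $2K$. Keep the adjacency matrix between two fixed halves of the vertices. For part (ii), start from the bipartite problem with parameters $N,N',K,K'$. The factor $\omega$ places these instances within Conditions 3 and 4, respectively.

In both cases we have an $N\times N'$ matrix of fair bits, except for a block $V\times S$ of ones. Under the null, $V=S=\emptyset$. Under the alternative, the sets are uniform given their sizes.

Let $\tau=1/\log n$, and let $\phi$ be the standard Gaussian density. Replace each one by a draw from $\mathcal N(2\tau,1)$. Replace each zero by a draw from the density proportional to $\{2\phi(z)-\phi(z-2\tau)\}_+$, using rejection sampling.

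The expression in braces is negative only for $z>(\log2)/(2\tau)$. A fair bit is therefore mapped to within total variation $e^{-c\log^2n}$ of $\mathcal N(0,1)$. The total error is $o(1)$, so we may treat the result as $2\tau1_V1_S^\top$ plus standard Gaussian noise.

The map $Z\mapsto(Z\pm Z')/\sqrt2$, with fresh standard Gaussian noise $Z'$, produces two copies with independent noise. Two rounds give matrices $Z^{(1)},Z^{(2)},Z^{(3)}$ that are independent given $(V,S)$. Each equals $\tau1_V1_S^\top$ plus standard Gaussian noise.

### D.2 Simulating Mediation Data

In part (i), split the rows of $Z^{(2)}$ into $K/K_1$ *batches* of size $m$. In part (ii), append $m-N$ noise rows and permute the rows at random to form one batch. Split each batch into *blocks* of $B$ rows. Call a planted row *isolated* if its block contains no other planted row.

Under the alternative, the following hold with high probability.

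1. $|V|\in[K/2,2K]$ and $|S|\in[K'/2,2K']$.
2. Each batch contains at most $4K_1$ planted rows.
3. At least $K/4$ planted rows are isolated.

The first two statements are immediate in part (ii) and follow from hypergeometric Chernoff bounds in part (i). For the third, a given planted row shares its block with probability at most $2KB/\max(N,m)\le2/\omega^2$, and Markov's inequality applies. Under the alternative, we condition on planted positions satisfying these statements.

Fix a batch and identify its rows with $\mathcal I=[m]$. Multiply each block on the left by a $B\times B$ Hadamard matrix divided by $\sqrt B$. Append the row $1_{[N]}^\top Z^{(1)}/\sqrt N$. The resulting matrix $\bar Z$ equals $\mu1_S^\top$ plus standard Gaussian noise, for a vector $\mu\in\mathbb R^{m+1}$.

Draw a standard Gaussian matrix $F\in\mathbb R^{n\times(m+1)}$. Except with probability $e^{-n/2}$, we have $\|F\|\le3\sqrt n$. The exceptional event has a negligible effect on all probabilities and expected counts below.

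Set $(E_{\mathcal I},Y)=F$. With fresh standard Gaussian noise $Z'$, take the next $N'$ columns of $E$ to be

$$
\frac{F\bar Z}{3\sqrt n}+\Big(\mathrm I-\frac{FF^\top}{9n}\Big)^{1/2}Z'.
$$

Given $F$, these columns are independent Gaussians with identity covariance and means $1\{j\in S\}F\mu/(3\sqrt n)$. Fill the remaining columns with independent noise. After shifting the labels of $S$ by $m$, we have generated $P(u,g,S)$ with $(u,g)=\mu/(3\sqrt n)$. Under the null this is $P_0$.

Under the alternative, let $J=\operatorname{supp}(u)$. The entries of $u$ are integer multiples of $\tau/(3\sqrt{nB})$. They vanish on blocks without planted rows, and they are all nonzero on the block of an isolated row. Furthermore,

$$
|J|\le4K_1B=4d,\qquad\|u\|_2^2\lesssim K_1/n,\qquad g=\frac{\tau|V|}{3\sqrt{nN}}\asymp\frac\tau{\omega\sqrt n}.
$$

Since $kK_1/n\to0$, Lemma 1 applies. It gives $\|\beta\|_0\le4d+2K'\le k$, and $|\beta_j|\gtrsim\tau^2k/(\omega n\sqrt B)$ for $j\in J$.

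Call $\alpha$ *admissible* if it is supported in $\mathcal I$, has norm at most one, and satisfies $\alpha_j\ge1/(\omega\sqrt d)$ on $J$. For such $\alpha$ and $j\in J$,

$$
\frac{|\alpha_j\beta_j|}\theta\gtrsim\frac{\tau^2k\sqrt{K_1}}{\omega^2nd\theta}\gtrsim\tau^2\,n^{\min(x-\kappa/q,\ \ell-\kappa)-4\delta_0}\to\infty.\tag{7}
$$

Thus, for every admissible $\alpha$, the data $(T\alpha^\top+E,Y)$ satisfy Condition 1 with $\mathcal A=J$.

### D.3 Proof of Part (i)

Put $\alpha_0=1/(2\sqrt d)$. For each batch, compute

$$
\Psi=\big\{j\in\mathcal I:\ \psi_j(\alpha_0+E_j^\top T/n,\ U^\top E,\ Y)=1\big\}.
$$

This does not require knowing $J$. For any $J'\subset\mathcal I$, however, the selector applied to $(T\alpha_01_{J'}^\top+E,Y)$ would satisfy

$$
\hat{\mathcal A}\cap J'=\hat S_\alpha\cap\Psi\cap J'.\tag{8}
$$

This identity holds because $\psi_j$ does not see $\hat\alpha_i$ for $i\ne j$.

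Under the alternative, $\alpha_01_J$ is admissible. Taking $J'=J$ in (8) gives

$$
\mathbb E|J\setminus\Psi|\le R.\tag{9}
$$

Under the null, fix any $J'\subset\mathcal I$ of size $d$. No pathway is active, so $\mathbb E|\hat S_\alpha\cap\Psi\cap J'|\le R$.

The law of $\hat S_\alpha$ does not depend on $\beta$. It is therefore unchanged if $\beta=0$ is replaced by $1_{J'}/\sqrt d$. That parameter satisfies Condition 1 with active set $J'$, because $\kappa<\ell<b$ implies $1/(2d)\ge\theta$. Hence $\mathbb E|J'\setminus\hat S_\alpha|\le R$.

Together these bounds give $\mathbb E|\Psi\cap J'|\le2R$. Summing over a partition of $\mathcal I$ yields, under the null,

$$
\mathbb E|\Psi|\le2Rm/d.\tag{10}
$$

Retain a block if $\Psi$ contains at least half of its indices. Let $\hat V\subset[N]$ consist of the rows in retained blocks, over all batches. Under the null, (10) gives

$$
\mathbb E|\hat V|\le4RN/d=O(Nn^{-\delta}).
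$$

Under the alternative, each isolated row outside $\hat V$ accounts for more than $B/2$ elements of $J\setminus\Psi$ in its batch. By (9), the expected number of such rows is at most

$$
\frac K{K_1}\cdot\frac{2R}B=\frac{2KR}d=o(K).
$$

Therefore $|\hat V\cap V|\ge K/8$ with high probability. These calculations do not require independence between batches.

Put $N_0=Nn^{-\delta/2}$. Reject the null if

$$
|\hat V|>N_0\qquad\text{or}\qquad\max_j\sum_{i\in\hat V}Z^{(3)}_{ij}>\sqrt{N_0}\log n.
$$

Given $(V,S)$, the matrix $Z^{(3)}$ is independent of $\hat V$. Under the null, Markov's inequality and a Gaussian union bound show that the rejection probability is at most $O(n^{-\delta/2})+Ne^{-(\log n)^2/2}=o(1)$.

Under the alternative, suppose $|\hat V|\le N_0$ and $|\hat V\cap V|\ge K/8$. The sum in a planted column then has mean at least $\tau K/8$ and variance at most $N_0$. Since

$$
\sqrt{N_0}\log n\le Kn^{\delta_0-\delta/4}\log n=o(\tau K),
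$$

the test rejects with high probability. It runs in polynomial time, contradicting Condition 3. ∎

### D.4 Proof of Part (ii)

The known vector $\alpha=1_{\mathcal I}/\sqrt m$ is admissible, because $m=d\omega^2$. Run the selector on $(T\alpha^\top+E,Y)$, and reject if $|\hat{\mathcal A}|\ge d/8$.

Under the null, $\mathcal A=\emptyset$. Under the alternative, $\mathcal A=J$ by (7), and the isolated rows give $|J|\ge BK/4=d/4$. By Markov's inequality, each error probability is at most $8R/d+o(1)\to0$. This contradicts Condition 4. ∎

## E Proof of Proposition 2

The inequality $\kappa_{4/3}<\kappa_2$ holds exactly when $\max(2b-1,4x/3)$ is smaller than each of $a$, $\ell$ and $\max(2b-1,2x)$. This is the stated condition.

In that case $\kappa_{4/3}=\max(2b-1,4x/3)$. Since $\kappa_2\le\min(2x,\ell)$, the gap $\Lambda=\kappa_2-\kappa_{4/3}$ satisfies

$$
\Lambda\le2a-1,\qquad\Lambda\le\frac{2x}3,\qquad\Lambda\le\frac{1-a}2-\frac x3.
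$$

Adding these with weights $1/4$, $1/2$ and $1$ gives $7\Lambda/4\le1/4$. At $(a,b)=(4/7,9/14)$, we have $x=3/14$, $\kappa_{4/3}=2/7$ and $\kappa_2=3/7$. ∎

## F Proof of Proposition 3

Put $s=\lfloor k/2\rfloor$ and $d=\lfloor\min\{s,\sqrt{s/n}/(12\theta)\}\rfloor\asymp n^{\min(a,\ell)}$. Apply Lemma 1 with $\mathcal I=[d]$, a fixed disjoint set $S$ of size $s$, and

$$
g=n^{-1/2},\qquad u=\frac{1_{\mathcal I}}{3\sqrt{sd}},\qquad\alpha=\frac{1_{\mathcal I}}{2\sqrt d}.
$$

The effects on $\mathcal I$ have size $\sigma^2\sqrt{s/n}/(6d)\ge\theta$. Hence Condition 1 holds with $\mathcal A=\mathcal I$.

Each column can be written as $X_j=g1\{j\in S\}y+\zeta_j$. Here $\zeta_j$ is centered Gaussian with covariance $(1+o(1))\mathrm I$, and is independent of $y$. With high probability, $\|X^\top y\|_\infty/\nu<L\lambda$, so that $\tilde\beta=0$. Also $\|\hat\alpha\|_\infty\le1$ with high probability.

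It suffices to study (3) with $|\hat\beta_j^0|$ fixed at $l_\beta$, conditionally on such a value of $\hat\alpha$. Recall that $\hat\alpha$ is independent of $(X,y)$. The denominators in (3) now lie in $[l_\beta^{2\gamma'},2l_\beta^{2\gamma'}]$. The problem is therefore to minimize

$$
\tfrac12\|y-Xv\|_2^2+\sum_j\pi_j|v_j|,
$$

with nonrandom penalties satisfying $\pi_0\le\pi_j\le2\pi_0$ for some $\pi_0>0$.

Let $H=[p]\setminus(\mathcal I\cup S)$. We claim that, with high probability,

$$
\max_{j\in H}|X_j^\top v|\ge4\sqrt{\log n}\quad\text{for every unit vector }v\in\mathbb R^\nu.\tag{11}
$$

For fixed $v$, the maximum is below $4\sqrt{\log n}+1$ with probability at most $\exp(-|H|n^{-8-o(1)})\le\exp(-n^{2-o(1)})$. A $1/n$-net of the sphere has at most $(3n)^n$ points, and all columns have norm at most $n$ with high probability. A union bound proves (11).

Let $z$ be the residual of the minimization restricted to the columns in $H$. Its optimality conditions give $|X_j^\top z|\le2\pi_0$ for $j\in H$. By (11), $\|z\|_2\le\pi_0/(2\sqrt{\log n})$.

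For $j\in\mathcal I\cup S$, the vector $\zeta_j$ is independent of $(y,X_H)$, and hence of $z$. Also $g\|y\|_2\le2$ with high probability. A Gaussian union bound over at most $n$ columns gives, with high probability,

$$
\max_{j\in\mathcal I\cup S}|X_j^\top z|\le\big(2+\tfrac32\sqrt{\log n}\big)\|z\|_2<\pi_0.
$$

The restricted solution, extended by zeros, thus solves the full problem. All minimizers share its residual, so the strict inequality forces every minimizer to vanish on $\mathcal I$. All $d$ active mediators are missed with high probability, and $R\ge(1-o(1))d$. ∎
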